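\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EX}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bW}{{\bf W}}

\title{Deep Trigonometric Networks and Deep Gaussian Processes at Any Depth:\\
Covariance, Neural Tangent Kernel, and Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep Gaussian process (DGP) with squared exponential kernels is the wide limit of a
trigonometric network with $n$ random features per layer and bottlenecks of dimension $H$.
Lu and Shafto computed the covariance and the neural tangent kernel (NTK) of this network
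for two layers and $n=\infty$. We compute both exactly for every depth, every $H$ and every
$n\le\infty$. The covariance is the generating function of an explicit Markov chain on the
integers, and the mean NTK is the same generating function weighted by the total population
of the chain. From this we determine the collapse threshold of the prior at every width, and
the order of the collapse in all regimes, including the threshold itself. The mean NTK of two
distinct inputs has two other thresholds. For a DGP it grows exponentially with depth
precisely when the weight variance lies strictly between $1/H$ and $1/(H-2)_+$, at a rate
which we find in closed form. Finally, the covariance of the finite network is within
$O(1/n)$ of that of the DGP uniformly in the depth, and this order is optimal.
\end{abstract}

\section{Introduction}

Deep Gaussian processes \citep{damianou} are priors obtained by composing independent
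Gaussian processes (GPs). Their latent layers have finite dimension and do not self-average,
so even the covariance is difficult to obtain. A moment of one layer depends on the whole
distribution of the layer below it.

The weight space view gives some access to this problem. Expanding each squared exponential
(SE) kernel in random features \citep{rahimi} turns a DGP into a bottlenecked network with
sine and cosine units \citep{cutajar}. For two layers and infinitely many features,
\citet{lushafto} proved that this network has the covariance
\begin{equation}\label{eq:LS}
k_{\rm DGP}=[1+2(1-k_{\rm SE})]^{-H/2}
\end{equation}
which \citet{lu2020} had found in function space. With a scalar bottleneck they also obtained
the NTK $k_{\rm DGP}+k_{\rm SE}k_{\rm DGP}^3$. Deeper networks and finite widths were left
with approximations. More recently, \citet{kozdoba} found the sharp threshold that separates
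DGPs which collapse to constants from DGPs with a nontrivial infinite-depth limit. Their
dichotomy concerns $n=\infty$, excludes the threshold itself, and does not give the covariance
at finite depth.

Our starting point is that, although no finite set of moments of the empirical kernel closes
under composition, the set of all its integer moments does, and a layer acts on it by a
stochastic matrix. This leads to four contributions.
(i)~Covariance: Theorem~\ref{thm:cov} extends Eq.~(\ref{eq:LS}) to an exact formula at all
depths and widths.
(ii)~Collapse: Theorem~\ref{thm:depth} gives the threshold for every $n$ and the large-depth
behavior of the covariance for every weight variance.
(iii)~NTK: Theorem~\ref{thm:ntk} is an exact formula at all depths and widths, and
Theorem~\ref{thm:ntkdepth} gives its order of growth for every weight variance.
(iv)~Finite width: Theorem~\ref{thm:width} places the finite network between two DGPs and
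yields the optimal rate $1/n$ with a constant independent of depth.

Sec.~\ref{sec:back} fixes the model and states the published results we use. One layer is
analyzed in Sec.~\ref{sec:shallow}, and the covariance of the deep network in
Sec.~\ref{sec:deep}. Sec.~\ref{sec:ntk} treats the NTK and Sec.~\ref{sec:finite} the
finite-width error. Earlier work is discussed in Sec.~\ref{sec:related}, and
Sec.~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

\subsection{Trigonometric networks and deep Gaussian processes}

For ${\bf z}\in\mathbb R^n$ let $\Phi({\bf z})=n^{-1/2}(\cos{\bf z},\sin{\bf z})$, a unit
vector in $\mathbb R^{2n}$. The network with $L$ bottlenecks, and hence $L+1$ layers, is
\begin{equation}\label{eq:net}
\bh_0=\bx,\qquad \bh_{l+1}=\sigma\bW_l\Phi(\Omega_l\bh_l)\in\mathbb R^H\quad(0\le l<L),
\qquad f(\bx)=\bW_L\Phi(\Omega_L\bh_L)\in\mathbb R .
\end{equation}
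All matrix entries are independent standard normal, and $\sigma>0$. Length scales are absorbed
into $\sigma$ and $\bx$. The model of Eq.~(\ref{eq:LS}) has $L=\sigma=1$. We study
\[
k_L=\EX[f(\bx)f(\by)],\qquad
\Theta_L=\sum_{l=0}^L\EX\Big\langle\frac{\partial f(\bx)}{\partial\bW_l},
\frac{\partial f(\by)}{\partial\bW_l}\Big\rangle ,
\]
and write $\kappa=k_{\rm SE}(\bx,\by)=e^{-|\bx-\by|^2/2}$. As in \citet{lushafto}, the NTK
\citep{jacot} is taken with respect to the weights and averaged over the initialization.

By $n=\infty$ we mean the DGP. Its layers have independent centered GP coordinates, with
kernel $\sigma^2k_{\rm SE}$ in the hidden layers and $k_{\rm SE}$ in the last one. Its NTK is
defined as the limit of $\Theta_L$ as $n\to\infty$, which will be shown to exist.

Unless stated otherwise, $c$ and $C$ are positive constants that may depend on
$H,n,\sigma,\kappa$, but not on the depth or on a layer index. The symbol $\asymp$ means
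equality up to such constants for large $L$. A Poisson variable with (possibly random) mean
$s$ is denoted by $\Poi(s)$.

\subsection{The random walk of layer gains}

Let $G\sim\sigma^2\chi^2_H$ and $\eta\sim\chi_n^2/n$ be independent, with $\eta=1$ if
$n=\infty$. We call $A=G\eta$ the gain. For independent copies $A_i$ put
\[
S_j=\sum_{i=1}^j\log A_i,\qquad I_j=\sum_{i=0}^je^{-S_i}.
\]
For $t>-\min(H,n)/2$, with $\psi$ the digamma function,
\begin{align}
\Lambda(t)&:=\EX A^t=(2\sigma^2)^t\frac{\Gamma(H/2+t)}{\Gamma(H/2)}
\Big[\Big(\frac2n\Big)^t\frac{\Gamma(n/2+t)}{\Gamma(n/2)}\Big],\label{eq:Lambda}\\
\mu_t&:=\Lambda'(t)/\Lambda(t)=\log(2\sigma^2)+\psi(H/2+t)+\big[\psi(n/2+t)-\log(n/2)\big].
\nonumber
\end{align}
The square brackets are omitted when $n=\infty$. The function $\log\Lambda$ is strictly convex.

Let $\PR_t$ be the law under which the gains are independent and each is reweighted by
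$A^t/\Lambda(t)$. Under $\PR_t$ a gain is still a gamma variable or a product of two
independent ones. So the steps of $S$ have mean $\mu_t$, a bounded density and all moments.
The Berry--Esseen theorem and the local limit theorem for densities \citep{feller} therefore
apply. By the latter, the density $p_{t,j}$ of $S_j$ under $\PR_t$ satisfies
\begin{equation}\label{eq:llt}
\sup_sp_{t,j}(s)\le Cj^{-1/2},\qquad
p_{t,j}(s)\ge c_Kj^{-1/2}\quad\text{if }|s-j\mu_t|\le K\sqrt j\text{ and }j\ge j_K ,
\end{equation}
for each fixed $t$ and $K$. We also use the identity of \citet{spitzer}: for $|s|<1$,
\begin{equation}\label{eq:spitzer}
\sum_{L\ge0}b_Ls^L=\exp\Big\{\sum_{j\ge1}\frac{s^j}{j}\EX\min(1,e^{S_j})\Big\},
\qquad b_L:=\EX\exp\big(\min_{0\le i\le L}S_i\big).
\end{equation}

\subsection{Branching processes in random environment}

Let $\gamma=\min_{0\le t\le1}\Lambda(t)$, which is less than one when $\mu_0<0$, and set
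\begin{equation}\label{eq:aL}
a_L=\begin{cases}
1,&\mu_0>0,\\
L^{-1/2},&\mu_0=0,\\
L^{-3/2}\gamma^L,&\mu_0<0<\mu_1,\\
L^{-1/2}\gamma^L,&\mu_1=0,\\
\gamma^L,&\mu_1<0.
\end{cases}
\end{equation}
The next statement is the Poisson case of results of \citet{smith} for $\mu_0>0$,
\citet{gk} for $\mu_0=0$, and \citet{gl} and \citet{gkv} for $\mu_0<0$. Their hypotheses hold
because $\log A$ has a density, $\EX A^t<\infty$ for all $t>-1/2$, and $\Poi(a)$ has second
factorial moment $a^2$.

\begin{theorem}[known]\label{thm:bpre}
Let $\mathcal Z_0=1$ and, given the past, $\mathcal Z_j\sim\Poi(A_j\mathcal Z_{j-1})$. Then
$\PR(\mathcal Z_L>0)/a_L$ converges to a positive finite limit.
\end{theorem}

\section{Shallow trigonometric layer}\label{sec:shallow}

We follow two inputs through Eq.~(\ref{eq:net}) by means of
\[
u_l=\tfrac12|\bh_l(\bx)-\bh_l(\by)|^2,\qquad
V_l=1-\Phi(\Omega_l\bh_l(\bx))\cdot\Phi(\Omega_l\bh_l(\by))\in[0,2].
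\]
Given the earlier layers, $\Omega_l(\bh_l(\bx)-\bh_l(\by))$ has independent
$\mathcal N(0,2u_l)$ entries. Given $\Omega_l$ as well, $\bh_{l+1}(\bx)-\bh_{l+1}(\by)$ has
independent $\mathcal N(0,2\sigma^2V_l)$ entries. Hence $e^{-u_0}=\kappa$ and
\begin{equation}\label{eq:forward}
V_l=\frac1n\sum_{i=1}^n\big[1-\cos(\sqrt{2u_l}\,\xi_{l,i})\big],\qquad
u_{l+1}=G_{l+1}V_l,\qquad k_L=1-\EX V_L ,
\end{equation}
with independent standard normals $\xi_{l,i}$ and independent copies $G_l$ of $G$. For the DGP
the same holds with $V_l=1-e^{-u_l}$, which gives the distance chain of \citet{dunlop} and
\citet{kozdoba}.

Let $R_n(z)$ be the squared Euclidean norm of a simple random walk on $\mathbb Z^n$ after $z$
steps, and let $R_\infty(z)=z$. Expanding the square gives $\EX R_n(z)=z$ and
$\EX R_n(z)^2=z^2+2z(z-1)/n$.

\begin{lemma}\label{lem:moment}
For integers $z,m\ge0$, and for $u\ge0$ and $v\in[0,2]$,
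\[
\EX[(1-V_l)^z\mid u_l=u]=\EX e^{-uR_n(z)},\qquad
\EX[e^{-mu_{l+1}}\mid V_l=v]=\EX(1-v)^{\Poi(Gm)}.
\]
\end{lemma}
\begin{proof}
The function $\theta\mapsto\frac1n\sum_i\cos\theta_i$ is the characteristic function of one
step of the walk. Its $z$th power is thus $\EX e^{i\theta\cdot X}$, where $X$ is the position
after $z$ steps. Averaging over $\theta=\sqrt{2u}\,\xi$ gives $\EX e^{-u|X|^2}$. The case
$n=\infty$ is immediate. In the second identity, both sides equal $\EX e^{-mGv}$.
\end{proof}

For nonnegative random variables write $X\preceq Y$ if $\EX e^{-sX}\ge\EX e^{-sY}$ for all
$s\ge0$. This Laplace order implies $\EX X\le\EX Y$. It also implies $\EX F(X)\ge\EX F(Y)$
whenever $F$ is completely monotone, that is, a positive mixture of the functions $e^{-sv}$.
An example is $F(v)=(v+b)^{-p}$ with $b,p>0$. The order is preserved under multiplication by
an independent nonnegative factor. It is preserved by the map $v\mapsto1-e^{-v}$ too, because
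$e^{-s(1-e^{-v})}=\EX e^{-v\Poi(s)}$.

The cosine makes Eq.~(\ref{eq:forward}) non-monotone in $u_l$. The next lemma bounds the layer
by two monotone ones. Its proof uses the idea of the comparison theorem for diffusions of
\citet{hajek}.

\begin{lemma}\label{lem:layer}
Given $u_l=u$, we have $\eta(1-e^{-u})\preceq V_l\preceq1-e^{-u}$.
\end{lemma}
\begin{proof}
We may take $n<\infty$. The second relation is Jensen's inequality. For the first, fix
$\lambda\ge0$ and put
\[
\Psi(s,x)=d_s^{-1/2}\exp(-\lambda e^{-s}x/d_s),\qquad d_s=1+2\lambda(1-e^{-s}).
\]
Direct differentiation gives $\partial_s\Psi=(1-x)\Psi_x+2x\Psi_{xx}$ and $\Psi_{xx}\ge0$.
With $x=1-\cos\theta$ we have $\partial_\theta^2\Psi=(1-x)\Psi_x+(2x-x^2)\Psi_{xx}$. Let
$X_s=1-\cos\theta_s$ with $\theta_s\sim\mathcal N(0,2s)$. By the heat equation,
\[
\frac{d}{ds}\EX\Psi(u-s,X_s)=-\EX\big[X_s^2\,\Psi_{xx}(u-s,X_s)\big]\le0 .
\]
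Comparing $s=u$ with $s=0$ yields $\EX e^{-\lambda X_u}\le d_u^{-1/2}$. Since $V_l$ is the
average of $n$ independent copies of $X_u$, we conclude that
$\EX e^{-n\lambda V_l}\le d_u^{-n/2}=\EX e^{-n\lambda\eta(1-e^{-u})}$.
\end{proof}

\section{Deep trigonometric network}\label{sec:deep}

\subsection{Exact covariance}

Lemma~\ref{lem:moment} suggests a chain that runs from the output to the input. With fresh
randomness at each step, independent of the network, define
\begin{equation}\label{eq:dual}
Z_0=1,\qquad M_j\sim R_n(Z_j),\qquad Z_{j+1}\sim\Poi(GM_j).
\end{equation}
The last step is negative binomial:
\[
P_{mz}:=\PR(Z_{j+1}=z\mid M_j=m)
=\frac{\Gamma(z+H/2)}{z!\,\Gamma(H/2)}\,\frac{(2\sigma^2m)^z}{(1+2\sigma^2m)^{z+H/2}} .
\]
Put also $Q_{zm}=\PR(R_n(z)=m)$, which is the identity matrix when $n=\infty$. Note that
$M_0=1$ and $\EX Z_j=\EX M_j=(H\sigma^2)^j$.

\begin{theorem}\label{thm:cov}
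For every $L\ge0$, $H\ge1$, $1\le n\le\infty$ and $\sigma>0$,
\begin{equation}\label{eq:cov}
k_L=\EX\kappa^{M_L}=\sum_{m\ge0}\big[(PQ)^L\big]_{1m}\,e^{-m|\bx-\by|^2/2}.
\end{equation}
\end{theorem}
\begin{proof}
Apply the two identities of Lemma~\ref{lem:moment} in turn, conditioning each time on the
current states of the two independent chains. All integrands are bounded by one in absolute
value, and
\begin{equation}\label{eq:ladder}
k_L=\EX(1-V_L)^{Z_0}=\EX e^{-u_LM_0}=\EX(1-V_{L-1})^{Z_1}=\dots
=\EX(1-V_0)^{Z_L}=\EX e^{-u_0M_L}.
\end{equation}
The chain $M$ starts at $1$ and has transition matrix $PQ$.
\end{proof}

The covariance is thus a mixture of a constant and SE kernels with length scales $m^{-1/2}$,
and the weights do not depend on the inputs. Taking $L=\sigma=1$ and $n=\infty$ recovers
Eq.~(\ref{eq:LS}). The three-layer DGP with $H=\sigma=1$ has
\[
k_2=\frac1{\sqrt3}\sum_{z\ge0}\binom{2z}{z}\frac{6^{-z}}{\sqrt{1+2z(1-\kappa)}} .
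\]

\begin{remark}
The proof treats one layer at a time, so the layers may differ. In that case the step
$Z_j\to M_j$ uses the number of rows of $\Omega_{L-j}$, and the step $M_j\to Z_{j+1}$ uses the
dimension and variance of $\bh_{L-j}$. The same applies to Theorem~\ref{thm:ntk} below.
\end{remark}

\subsection{Comparison with the random walk}

For $n=\infty$, Eq.~(\ref{eq:dual}) is a branching process in random environment. For finite
$n$ the branching property fails, and we replace it by comparisons. For $j\ge1$ and $v\ge0$ let
\[
\phi_j(v)=1-\EX e^{-vGM_{j-1}} .
\]
By Theorem~\ref{thm:cov}, this is the mean of $V_j$ when Eq.~(\ref{eq:forward}) is started
from $V_0=v$. The derivative $\phi_j'$ is completely monotone. In particular it is decreasing,
and $\phi_j'(v)\le\phi_j(v)/v$.

\begin{lemma}\label{lem:compare}
Let $\bx\ne\by$, $w_0=1-\kappa$ and $w_l=1-\exp(-A_lw_{l-1})$. Take $\eta$ and $G$ independent
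of the $A_i$. Then
\begin{itemize}
\item[(a)] $(1-\kappa)\eta/I_l\preceq\eta w_l\preceq V_l$;
\item[(b)] $V_l$ is stochastically smaller than $2\exp(\min_{0\le i\le l}S_i)$;
\item[(c)] $\EX\big[\{I_{j-1}+e^{-S_{j-1}}/(Gv)\}^{-1}\big]\le\phi_j(v)\le\EX\min(2,ve^{S_j})$
for $v>0$.
\end{itemize}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:layer} gives $\eta w_0\preceq V_0$. If $\eta w_{l-1}\preceq V_{l-1}$, then
$A_lw_{l-1}\preceq G_lV_{l-1}=u_l$. Therefore $\eta w_l\preceq\eta(1-e^{-u_l})\preceq V_l$,
which proves the second relation in (a).

In the rest of the proof we build $S_i$ from the last $i$ gains instead of the first $i$. This
does not change the law of the walk. The inequality $1/(1-e^{-x})\le1+1/x$ gives
$1/w_l\le1+1/(A_lw_{l-1})$. Iterating, as in \citet{agresti},
\begin{equation}\label{eq:agresti}
\frac1{w_l}\le\sum_{i=0}^{l-1}e^{-S_i}+\frac{e^{-S_l}}{w_0}\le\frac{I_l}{w_0}.
\end{equation}
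This completes (a). For the lower bound in (c), condition on $u_1=Gv$ and apply (a) to the
remaining layers. This gives $\phi_j(v)\ge\EX w_{j-1}$, with $w_0=1-e^{-Gv}$. Now insert
$1/w_0\le1+1/(Gv)$ in the first inequality of Eq.~(\ref{eq:agresti}).

Finally, $1-\cos x\le x^2/2$ shows that $V_l\le\min(2,G_l\eta_lV_{l-1})$ with
$\eta_l=\frac1n\sum_i\xi_{l,i}^2$. For $n=\infty$ this holds with $\eta_l=1$. The products
$G_l\eta_l$ are independent gains, so iteration proves (b) and the upper bound in (c).
\end{proof}

\subsection{Covariance at large depth}

The drift $\mu_0$ has the sign of $\sigma-\sigma_c$, where
\begin{equation}\label{eq:sigmac}
\sigma_c^2=\tfrac n4\,e^{-\psi(H/2)-\psi(n/2)}\quad(n<\infty),\qquad
\sigma_c^2=\tfrac12\,e^{-\psi(H/2)}\quad(n=\infty).
\end{equation}
Let $T=\sum_{j\ge0}Z_j$ be the total population, and let $q=\PR(T<\infty)$.

\begin{theorem}\label{thm:depth}
Let $H\ge1$, $1\le n\le\infty$ and $\bx\ne\by$. Then $k_L\to q>0$ and
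\[
1-k_L\asymp a_L ,
\]
with $a_L$ given by Eq.~(\ref{eq:aL}). In particular, $q=1$ if and only if $\sigma\le\sigma_c$.
\end{theorem}
\begin{proof}
The chain $M$ is absorbed at zero, and this happens exactly when $T<\infty$. From $m\ge1$ it
jumps to zero with probability at least $P_{m0}>0$. So all positive states are transient, and
almost surely either $M_L=0$ eventually or $M_L\to\infty$. Eq.~(\ref{eq:cov}) now gives
$k_L\to q\ge P_{10}>0$.

Composing Poisson generating functions shows that $\EX w_L=1-\EX\kappa^{\mathcal Z_L}$. Hence
Lemma~\ref{lem:compare}(a,b) yields
\begin{equation}\label{eq:twosided}
(1-\kappa)\PR(\mathcal Z_L>0)\le1-k_L\le2b_L .
\end{equation}
The lower bound follows from Theorem~\ref{thm:bpre}. It remains to check that $b_L\le Ca_L$, a
classical estimate whose short proof we include.

If $\mu_0>0$, use $b_L\le1$. If $\mu_1<0$, use $b_L\le\EX e^{S_L}=\gamma^L$. Otherwise there
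is $\beta\in[0,1]$ with $\mu_\beta=0$ and $\Lambda(\beta)=\gamma$. By Eq.~(\ref{eq:llt}) and
the Berry--Esseen theorem,
\[
\gamma^{-j}\EX\min(1,e^{S_j})=\EX_\beta\min(e^{-\beta S_j},e^{(1-\beta)S_j})
=\begin{cases}O(j^{-1/2}),&0<\beta<1,\\ \frac12+O(j^{-1/2}),&\beta\in\{0,1\}.\end{cases}
\]
By Eq.~(\ref{eq:spitzer}), the series $\sum_L\gamma^{-L}b_Ls^L$ equals $e^{U(s)}$ in the first
case and $(1-s)^{-1/2}e^{U(s)}$ in the second, where $U$ has coefficients $O(j^{-3/2})$. The
norm $\|U\|=\sup_j(j+1)^{3/2}|U_j|$ satisfies $\|UU^*\|\le C\|U\|\,\|U^*\|$ for any two power
series $U,U^*$. So $e^U$ also has coefficients $O(j^{-3/2})$. Multiplication by $(1-s)^{-1/2}$
produces coefficients $O(j^{-1/2})$, as required.
\end{proof}

The value of $\sigma_c$ for $n=\infty$ is due to \citet{kozdoba}. Since
$\EX[f(\bx)-f(\by)]^2=2(1-k_L)$, the theorem adds that the prior also collapses at the
threshold, and it gives the exact order of the mean-square collapse. It also shows that
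iterating the two-layer map $k\mapsto[1+2\sigma^2(1-k)]^{-H/2}$ can give the wrong limit. For
$1/H<\sigma^2\le\sigma_c^2$ the iterates converge to a number below one, whereas $k_L\to1$.

\section{Neural tangent kernel}\label{sec:ntk}

\subsection{Exact formula}

\begin{theorem}\label{thm:ntk}
For every $L\ge0$, $H\ge1$, $1\le n\le\infty$ and $\sigma>0$,
\begin{equation}\label{eq:ntk}
\Theta_L=\EX\big[(Z_0+Z_1+\dots+Z_L)\,\kappa^{M_L}\big].
\end{equation}
Moreover, $\EX[Z_j\kappa^{M_L}]=\EX[(1-V_{L-j})\phi_j'(V_{L-j})]$ for $1\le j\le L$.
\end{theorem}
\begin{proof}
Let $n<\infty$, $l=L-j$ and $0<t<1$. Let $f^t$ be the network in which $\bW_l$ is replaced by
$\bW_l^t=t\bW_l+\sqrt{1-t^2}\,\bW_l'$, with $\bW_l'$ an independent copy. The gradient of $f$
in $\bW_l$ is continuous. It is bounded by a constant times a product of norms of the later
matrices, which has all moments. Gaussian integration by parts \citep{price} therefore gives
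\[
\frac d{dt}\EX[f(\bx)f^t(\by)]
=\EX\Big\langle\frac{\partial f(\bx)}{\partial\bW_l},
\frac{\partial f^t(\by)}{\partial\bW^t_l}\Big\rangle .
\]
As $t\uparrow1$, the right side tends to the contribution of $\bW_l$ to $\Theta_L$.

The replacement changes the conditional correlation of the two outputs of layer $l$ from
$1-V_l$ to $t(1-V_l)$, and it leaves their variances and all other layers unchanged. So
Eq.~(\ref{eq:ladder}) acquires a factor $t^{Z_j}$ at layer $l$:
\[
\EX[f(\bx)f^t(\by)]=\EX\big[t^{Z_j}(1-V_l)^{Z_j}\big]=\EX\big[t^{Z_j}\kappa^{M_L}\big].
\]
Since $\EX Z_j<\infty$, we may differentiate and let $t\uparrow1$. Summing over $j$ proves
Eq.~(\ref{eq:ntk}).

As $n\to\infty$ we have $\PR(R_n(z)=z)\to1$, because the $z$ steps use distinct axes with
probability tending to one. The law of $(Z_j,M_L)$ thus converges pointwise to its law for
$n=\infty$. The mean of $Z_j$ does not depend on $n$, so Scheff\'e's lemma gives convergence
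of $\EX[Z_j\kappa^{M_L}]$. This settles $n=\infty$.

Lastly, $\EX s^{Z_j}=1-\phi_j(1-s)$ for $|s|\le1$, and so
$\EX[Z_js^{Z_j}]=s\phi_j'(1-s)$. Put $s=1-V_{L-j}$ and average.
\end{proof}

For $L=1$ and $n=\infty$ we get
$\Theta_1=k_1+H\sigma^2\kappa[1+2\sigma^2(1-\kappa)]^{-H/2-1}$. At $H=\sigma=1$ this is the
formula of \citet{lushafto}. On the diagonal, $\Theta_L=\sum_{j\le L}(H\sigma^2)^j$ at every
width.

\subsection{The kernel at large depth}

Off the diagonal, the behavior is governed by the solutions of $\Lambda(1)=1$ and
$\Lambda(-1)=1$, namely
\[
\sigma_-^2=\frac1H,\qquad \sigma_+^2=\frac1{(H-2)(1-2/n)} .
\]
We set $\sigma_+=\infty$ if $\min(H,n)\le2$. Jensen's inequality gives
$\sigma_-<\sigma_c<\sigma_+$. One more estimate is needed.

\begin{lemma}\label{lem:green}
If $\sigma\ge\sigma_+$, then $\sum_{j\ge1}\phi_j'(v)\le C/v$ for all $v>0$.
\end{lemma}
\begin{proof}
Here $\Lambda(-1)\le1$, so $\Lambda(-1/2)<1$. Let $V$ have the law of $V_l$ given $u_l=u$.
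By Lemmas~\ref{lem:moment} and~\ref{lem:layer},
\[
\EX[e^{-uM_{j+1}}\mid M_j=m]=\EX e^{-mGV}\le\EX e^{-mA(1-e^{-u})}=\EX e^{-u\Poi(mA)} .
\]
Put $F(m)=(1+m)^{-1/2}$ for $m\ge1$ and $F(0)=0$. Use complete monotonicity of $(1+m)^{-1/2}$,
then Jensen's inequality and $\EX(1+\Poi(s))^{-1}\le1/s$. For $m\ge1$ this gives
\[
\EX[F(M_{j+1})\mid M_j=m]\le\EX(1+\Poi(mA))^{-1/2}\le\Lambda(-1/2)\,m^{-1/2}.
\]
So there are $\theta<1$ and $m_0\ge1$ such that the left side is at most $\theta F(m)$ for
$m>m_0$. Consequently
\begin{equation}\label{eq:drift}
\EX F(M_{j+1})\le\theta\,\EX F(M_j)+\PR(1\le M_j\le m_0).
\end{equation}
Start the chain at any $m\ge1$. Until it enters $[1,m_0]$, the process $F(M_j)$ is a
supermartingale, so it enters with probability at most $F(m)/F(m_0)$. Each visit is followed
by absorption with probability at least $P_{m_00}$. The expected number of visits is therefore
at most $CF(m)$. Summing Eq.~(\ref{eq:drift}) yields $\sum_j\EX F(M_j)\le CF(m)$.

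On a block $[2^i,2^{i+1})$, $F$ varies by a factor of at most $\sqrt2$. The strong Markov
property at the first visit now shows that the expected number of visits to the block is
bounded, uniformly in $i$. Hence
\[
v\sum_{j\ge1}\phi_j'(v)=\sum_{j\ge0}\EX\big[vGM_je^{-vGM_j}\big]
\le C\sup_{s>0}\sum_{i\ge0}2^{i+1}s\,e^{-2^is}<\infty .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ntkdepth}
Let $H\ge1$, $1\le n\le\infty$ and $\bx\ne\by$.
\begin{itemize}
\item[(i)] If $\sigma<\sigma_-$ or $\sigma>\sigma_+$, then
$\Theta_L\to\EX[T;\,T<\infty]\in(0,\infty)$. For $\sigma<\sigma_-$ the limit is
$1/(1-H\sigma^2)$.
\item[(ii)] If $\sigma=\sigma_-$ or $\sigma=\sigma_+$, then $\Theta_L\asymp L$.
\item[(iii)] If $\sigma_-<\sigma<\sigma_+$, then $\Theta_L\asymp\rho^L$. Here
$\rho=\Lambda(-\alpha)>1$, and $\alpha$ is the smallest positive root of
$\sigma^2(H-2\alpha)(1-2\alpha/n)=1$. For the DGP,
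\[
\rho=(2\sigma^2)^{\frac1{2\sigma^2}-\frac H2}\;
\frac{\Gamma\big(\frac1{2\sigma^2}\big)}{\Gamma\big(\frac H2\big)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Let $B_L=\sum_{j=1}^L\EX\phi_j'(V_{L-j})$. As $\phi_j'$ is nonnegative and decreasing, on
$[0,2]$ we have
$\frac12\phi_j'(v)-\frac32\phi_j'(\frac12)\le(1-v)\phi_j'(v)\le\phi_j'(v)$.
Theorem~\ref{thm:ntk} gives
\begin{equation}\label{eq:BL}
\tfrac12B_L-\tfrac32\sum_{j=1}^L\phi_j'(\tfrac12)\le\Theta_L\le1+B_L,
\qquad\text{where }\phi_j'(\tfrac12)\le2 .
\end{equation}

\emph{Step 1: $\sigma\le\sigma_-$.}
If $\sigma<\sigma_-$, then $\EX T=1/(1-H\sigma^2)$, and dominated convergence applies to
Eq.~(\ref{eq:ntk}). If $\sigma=\sigma_-$, then $\EX Z_j=1$, so $\Theta_L\le L+1$. Also
$\EX R_n(z)^2\le3z^2$ and $\EX\Poi(Gm)^2\le Cm^2$, whence $\EX Z_j^2\le C^j$. By
Cauchy--Schwarz and Theorem~\ref{thm:depth},
\[
1-\EX[Z_j\kappa^{M_L}]=\EX[Z_j(1-\kappa^{M_L})]\le\sqrt{C^j(1-k_L)}\le\sqrt{C^{j+1}\gamma^L}.
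\]
Since $\gamma<1$, this is at most $1/2$ for $j\le cL$ and large $L$. Thus $\Theta_L\ge cL/2$.

\emph{Step 2: upper bounds for $\sigma\ge\sigma_+$.}
Let $l\le N\le\infty$. Lemma~\ref{lem:compare}(a) and $I_l\le I_N$ give
$\EX\phi_j'(V_l)\le\EX\phi_j'((1-\kappa)\eta/I_N)$. By Lemma~\ref{lem:green} and
$\EX\eta^{-1}<\infty$,
\[
\sum_{j\ge1}\EX\phi_j'\big((1-\kappa)\eta/I_N\big)\le C\,\EX I_N=C\sum_{i=0}^N\Lambda(-1)^i .
\]
At $\sigma=\sigma_+$, take $N=L$ to get $\Theta_L\le CL$. For $\sigma>\sigma_+$, take
$N=\infty$. Then the terms $\EX[Z_j\kappa^{M_L}]$ are dominated by a summable sequence that
does not depend on $L$. Each term converges to $\EX[Z_j;T<\infty]$, which completes (i).

\emph{Step 3: the lower bound at $\sigma=\sigma_+$.}
Now $\Lambda(-1)=\Lambda(0)=1$, so $\mu_{-1}<0$. For $x>0$ let $\tau$ be the first time that
$S_i<-x$. A change of measure gives $\PR(\tau\le l)=\EX_{-1}[e^{S_\tau};\tau\le l]$. Under
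$\PR_{-1}$, the overshoot $-x-S_\tau$ has mean at most $\EX_{-1}S_1^2/|\mu_{-1}|$ for every
$x$ \citep{lorden}. By the law of large numbers, $\PR_{-1}(\tau\le l)\ge3/4$ for large $l$ and
all $x\le|\mu_{-1}|l/2$. For such $x$, Markov's inequality for the overshoot gives
$\PR(\tau\le l)\ge ce^{-x}$.

By Lemma~\ref{lem:compare}(b), it follows that $\PR(V_l\le v)\ge cv$ for $\delta_l\le v\le1$,
where $\delta_l=2e^{-|\mu_{-1}|l/2}$. Since $\phi_j'$ is nonnegative and decreasing,
\[
\EX\phi_j'(V_l)\ge c\int_{\delta_l}^1\phi_j'(v)\,dv\ge c\big[1-q-\delta_l(H\sigma^2)^j\big].
\]
We used $\phi_j(1)=\PR(Z_j>0)\ge1-q$ and $\phi_j(v)\le v(H\sigma^2)^j$. Here $q<1$ because
$\sigma_+>\sigma_c$. With $l=L-j$, the right side is bounded below by a positive constant for
all $j\le c'L$. So $B_L\ge cL$. The subtracted sum in Eq.~(\ref{eq:BL}) is bounded by
Lemma~\ref{lem:green}, which completes (ii).

\emph{Step 4: the upper bound in (iii).}
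Eq.~(\ref{eq:Lambda}) gives $\Lambda(1-t)/\Lambda(-t)=\sigma^2(H-2t)(1-2t/n)$. On the interval
from $0$ to $\min(1,H/2,n/2)$, the right side decreases from a value above one to a value
below one. So $\alpha$ lies inside this interval, and $\Lambda(1-\alpha)=\Lambda(-\alpha)=\rho$.
Strict convexity gives $\rho>\Lambda(0)=1$ and $\mu_{-\alpha}<0<\mu_{1-\alpha}$. Define the
integrable function $g(s)=\min(e^{\alpha s},e^{-(1-\alpha)s})$, for which
\begin{equation}\label{eq:g}
\min(e^{-s'},e^{s})=e^{-\alpha s'}e^{(1-\alpha)s}g(s+s').
\end{equation}
By Lemma~\ref{lem:compare}(c),
\begin{equation}\label{eq:phiprime}
\phi_j'(v)\le\EX\min(2/v,e^{S_j})\le4\,\EX(v+e^{-S_j})^{-1}.
\end{equation}
The last expression is completely monotone in $v$. Apply Lemma~\ref{lem:compare}(a) with an
independent copy $S'$ of the walk, and then the subadditivity of $y\mapsto\min(y,e^{S_j})$:
\[
\EX\phi_j'(V_l)\le C\sum_{i=0}^l\EX\min(e^{-S_i'}/\eta,\,e^{S_j})
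=C\sum_{i=0}^l\rho^{i+j}\,\EX\Big[\eta^{-\alpha}\int g(s+\log\eta)\,\pi_{j,i}(s)\,ds\Big].
\]
The equality is Eq.~(\ref{eq:g}). In it, $\pi_{j,i}$ is the density of $S_j+S_i'$ when $S$ has
law $\PR_{1-\alpha}$ and $S'$ has law $\PR_{-\alpha}$.

Put $N=i+j$ and $d=s-j\mu_{1-\alpha}-i\mu_{-\alpha}$. For $N\ge2$, divide the $N$ steps into
two groups of at least $\lfloor N/2\rfloor$ steps. Each group sum has variance at most $CN$.
Its density is at most $CN^{-1/2}$ by Eq.~(\ref{eq:llt}), since at least half of its steps
have the same law. If the total deviates from its mean by $d$, one of the two sums deviates by
at least $|d|/2$. Splitting the convolution accordingly and using Chebyshev's inequality,
\[
\pi_{j,i}(s)\le CN^{-1/2}(1+d^2/N)^{-1}.
\]
For fixed $N$ and $s$, the values of $d$ form an arithmetic progression with spacing
$\mu_{1-\alpha}-\mu_{-\alpha}>0$. Hence $\sum_{i+j=N}\pi_{j,i}(s)\le C$, and this holds for
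$N=1$ too. Finally $\EX\eta^{-\alpha}<\infty$, because $\alpha<n/2$. We obtain
$B_L\le C\sum_{N\le L}\rho^N\le C\rho^L$.

\emph{Step 5: the lower bound in (iii).}
Consider the measure $\nu_j(ds)=\phi_j'(2e^s)e^{\alpha s}ds$ on $\mathbb R$. Substitute
$v=2e^s$, integrate by parts, and use the lower bound in Lemma~\ref{lem:compare}(c):
\begin{align*}
\nu_j(\mathbb R)&=2^{-\alpha}(1-\alpha)\int_0^\infty\phi_j(v)v^{\alpha-2}dv
\ge c\,\EX\int_0^\infty\frac{v^{\alpha-1}\,dv}{I_{j-1}v+e^{-S_{j-1}}/G}\\
&=\frac{c\pi}{\sin\pi\alpha}\,\EX[G^{1-\alpha}]\,\rho^{j-1}\,
\EX_{1-\alpha}[I_{j-1}^{-\alpha}]\ \ge\ c_1\rho^j .
\end{align*}
The last step holds because $\mu_{1-\alpha}>0$, so that $I_{j-1}\le I_\infty<\infty$ almost
surely under $\PR_{1-\alpha}$. On the other hand, Eqs.~(\ref{eq:g}) and~(\ref{eq:phiprime})
bound the density of $\nu_j$ by $\rho^j\EX_{1-\alpha}g(s+S_j)$. By Chebyshev's inequality, the
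mass outside $J_j=\{s:|s+j\mu_{1-\alpha}|\le K\sqrt j\}$ is at most $C\rho^j/K^2$. Fix $K$ so
that $\nu_j(J_j)\ge c_1\rho^j/2$ for all $j\ge1$.

By Lemma~\ref{lem:compare}(b) and monotonicity of $\phi_j'$,
\[
\EX\phi_j'(V_l)\ge\EX\phi_j'(2e^{S_l})=\rho^l\int p_{-\alpha,l}(s)\,\nu_j(ds).
\]
Take $l=L-j$ with $|j\mu_{1-\alpha}+l\mu_{-\alpha}|\le\sqrt L$. For large $L$ there are at
least $c\sqrt L$ such $j$, and each has $j\asymp l\asymp L$. For these, $J_j$ lies within
$C\sqrt l$ of $l\mu_{-\alpha}$. So Eq.~(\ref{eq:llt}) gives
$\EX\phi_j'(V_l)\ge c\rho^LL^{-1/2}$. Summing, $B_L\ge c\rho^L$, and Eq.~(\ref{eq:BL})
finishes the proof.
\end{proof}

When all layers are infinitely wide, the off-diagonal NTK is bounded on both sides of the edge
of chaos and grows linearly on it \citep{xiao}. A finite bottleneck opens this single point
into an interval, with linear growth at its ends and exponential growth inside. The collapse
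threshold $\sigma_c$ lies in the interval, and $\rho$ is analytic across it. For $H\le2$ the
interval is unbounded. The parameters $H=\sigma=1$ of \citet{lushafto} sit at its lower end.

\section{Finite width corrections}\label{sec:finite}

We now write $k_{L,n}(\sigma^2)$ to display the parameters. In this section constants do not
depend on $n$. For $n>H$ let
\[
r_n=(\EX\eta^{-H/2})^{-2/H}=\frac2n\Big[\frac{\Gamma(n/2)}{\Gamma((n-H)/2)}\Big]^{2/H}
=1-\frac{H+2}{2n}+O(n^{-2}).
\]

\begin{theorem}\label{thm:width}
For all depths and inputs, and all $n>H$,
\begin{equation}\label{eq:sandwich}
k_{L,\infty}(\sigma^2)\le k_{L,n}(\sigma^2)\le k_{L,\infty}(r_n\sigma^2).
\end{equation}
Moreover, there is $C=C(H,\sigma,\kappa)$ such that
\begin{equation}\label{eq:uniform}
0\le k_{L,n}(\sigma^2)-k_{L,\infty}(\sigma^2)\le C/n\qquad\text{for all $L$ and $n$}.
\end{equation}
If $\sigma^2\le\frac12e^{-\psi(H/2)}$, then $C$ depends on $H$ only.
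\end{theorem}
\begin{proof}
Assume $\bx\ne\by$, since otherwise all the kernels equal one. The upper relation in
Lemma~\ref{lem:layer} and induction show that $V_l$ at width $n$ precedes $V_l$ at width
$\infty$ in the Laplace order. This gives the first inequality in Eq.~(\ref{eq:sandwich}), for
every $n$.

For the second, the reverse Minkowski inequality with exponent $-H/2$ gives
\[
\EX e^{-sA}=\EX(1+2s\sigma^2\eta)^{-H/2}\le(1+2s\sigma^2r_n)^{-H/2}=\EX e^{-sr_nG}.
\]
Thus $r_nG\preceq A$. By induction, the chain $w_l$ of Lemma~\ref{lem:compare} decreases in
the Laplace order when its gains are replaced by copies of $r_nG$. The resulting chain is the
chain $V_l$ of the DGP with variance $r_n\sigma^2$. Hence
$1-k_{L,\infty}(r_n\sigma^2)\le\EX w_L\le1-k_{L,n}(\sigma^2)$.

All the kernels lie in $[0,1]$, so Eq.~(\ref{eq:uniform}) needs proof only for large $n$. By
Eq.~(\ref{eq:sandwich}), it suffices to bound $D_L=-\partial k_{L,\infty}/\partial\log\sigma^2$
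from above on $[r_n\sigma^2,\sigma^2]$, uniformly in $L$. From here on all objects refer to
the DGP.

Suppose first that $\sigma\le\sigma_c$. Let $G_j$ be the copy of $G$ that generates $Z_j$. The
derivative of its log density in $\log\sigma^2$ is $\zeta_j=G_j/(2\sigma^2)-H/2$, which has
mean zero and variance $H/2$. Since $1-\kappa^{Z_L}$ vanishes unless $Z_0,\dots,Z_L$ are all
positive,
\[
D_L=\EX\Big[(1-\kappa^{Z_L})\sum_{j=1}^L\zeta_j{\bf 1}\{Z_{j-1}>0\}\Big]
\le\Big[\PR(Z_L>0)\cdot\frac H2\sum_{j=0}^{L-1}\PR(Z_j>0)\Big]^{1/2}.
\]
The inequality is Cauchy--Schwarz, as the summands are martingale differences. (This device
follows the influence bound for decision trees of \citealp{odonnell}.) Letting $\kappa\to0$ in
Eq.~(\ref{eq:twosided}) gives $\PR(Z_j>0)\le2b_j$. Now $b_j$ increases with $\sigma$, and at
$\sigma_c$ it is at most $C_H(j+1)^{-1/2}$ by the proof of Theorem~\ref{thm:depth}. Therefore
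$D_L$ is bounded by a constant that depends on $H$ only.

Suppose next that $\sigma>\sigma_c$. Choose $\epsilon\in(0,1/2)$ and $\theta<1$ such that
$\Lambda(-\epsilon)\le\theta$ in a neighborhood of $\sigma$. We have $1-k_{L,\infty}=\EX w_L$.
With $x_l=A_lw_{l-1}$, the chain rule gives, for $1\le j\le L$,
\[
\Delta_j:=\frac{\partial w_L}{\partial\log A_{L-j+1}}
=w_L\prod_{l=L-j+1}^{L}\frac{x_l}{e^{x_l}-1}\in[0,1].
\]
Because $x\le2\sinh(x/2)$, each factor is at most $(1-e^{-x_l})/x_l=w_l/(A_lw_{l-1})$. Build
$S_i$ from the last $i$ gains. The product telescopes, and Eq.~(\ref{eq:agresti}) yields
\[
\Delta_j\le\frac{e^{-S_j}}{w_{L-j}}\le\frac1{1-\kappa}\sum_{i=j}^Le^{-S_i}.
\]
Using $\Delta_j\le\Delta_j^\epsilon$ and the subadditivity of $y\mapsto y^\epsilon$, we
conclude that $D_L=\sum_j\EX\Delta_j\le(1-\kappa)^{-\epsilon}\sum_{i\ge1}i\theta^i$ throughout
the neighborhood.
\end{proof}

In particular, the limits $L\to\infty$ and $n\to\infty$ of the covariance commute, and no
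condition on the ratio $L/n$ is needed.

\begin{remark}
The order $1/n$ cannot be improved, since already
\[
k_{1,n}-k_{1,\infty}=\frac{H(H+2)\sigma^4(1-\kappa^2)^2}
{4n\,[1+2\sigma^2(1-\kappa)]^{H/2+2}}+O(n^{-2}).
\]
\end{remark}
\begin{proof}
We have $k_{1,n}=\EX(1+2\sigma^2V_0)^{-H/2}$. The variable $V_0$ is an average of $n$
independent bounded terms. Its mean is $1-\kappa$, its variance is $(1-\kappa^2)^2/(2n)$, and
its third and fourth central moments are $O(n^{-2})$. Expand about the mean to third order.
\end{proof}

For $H=1$ the leading term contains $k_{1,\infty}^5$, where the quadrature estimate of
\citet{lushafto} has the third power.

\section{Related work}\label{sec:related}

The random feature form of a DGP is due to \citet{cutajar}, and \citet{agrawal} proved that
wide bottlenecked networks converge to DGPs at fixed depth. Closed-form two-layer covariances
appear in \citet{lu2020}, \citet{pleiss} and \citet{lushafto}. \citet{lu2023} derived a
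perturbative finite-width correction for a two-layer cosine network with random phases.

The degeneration of deep compositions was pointed out by \citet{duvenaud}. \citet{dunlop}
proved collapse for $H\sigma^2<1$, and \citet{tong} refined their moment argument. The
strongest earlier result we know is that of \citet{kozdoba} for the DGP. They prove almost
sure exponential collapse for $\sigma<\sigma_c$. For $\sigma>\sigma_c$ they prove convergence
of the joint law at any finite set of inputs to a non-Gaussian limit, a question we do not
treat. For fully connected networks, \citet{caesar} describes the log distance of two inputs
as a random walk. Using a large-width expansion and simulations, that work finds a shifted
edge of chaos, a gap between typical and mean behavior, and a critical survival exponent
$1/2$. Theorem~\ref{thm:depth} is a rigorous counterpart for trigonometric networks, valid at
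every width.

\citet{liang} identified compositional kernels of infinitely wide networks with generating
functions of Galton--Watson processes. This is the closest precedent for
Theorem~\ref{thm:cov}. In our setting the bottleneck adds a random environment, and a finite
number of features adds the lattice walk $R_n$. The NTK at large depth was studied at infinite
width by \citet{xiao}, and for ReLU networks with comparable depth and width by \citet{hanin}
and \citet{seleznova}. We are not aware of an earlier version of Eq.~(\ref{eq:ntk}) for
bottlenecked or finite networks, or of the threshold $\sigma_+$ and the rate $\rho$.

\section{Conclusion}\label{sec:concl}

One integer-valued Markov chain determines the covariance and the mean NTK of the bottlenecked
trigonometric network at every depth and width. It shows that the covariance collapses for
$\sigma\le\sigma_c$, while the off-diagonal NTK diverges on the different set
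$[\sigma_-,\sigma_+]$. It also shows that the number of random features needed to match the
DGP covariance does not grow with depth.

The results concern centered layers with SE kernels, and the large-depth orders are determined
up to constant factors. The NTK is averaged over the initialization. With a finite bottleneck
the tangent kernel of a single network remains random, and we make no claim about its
evolution during training.

\end{document}
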